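\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\relu}{ReLU}
\newcommand{\R}{\mathbb R}
\newcommand{\KAN}{\mathbf{KAN}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}

\title{Converting Piecewise Linear KANs to ReLU Networks:\\
A Tight Trade-off Between Depth and Non-Zero Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A piecewise linear Kolmogorov Arnold Network (KAN) with $L$ layers can be rewritten as a ReLU network with $L$ hidden layers. We show that keeping the number of non-zero weights linear takes $2L-1$ hidden layers in the worst case, and we determine the cost of every depth in between. For width $n$, $k$ breakpoints per node and fixed $L$, saving $s$ of the $2L-1$ layers costs $\Theta(n^2k^{1+1/\lfloor (L-1)/s\rfloor})$ non-zero weights, provided $k$ is large and $n\ge\log_2(Lk)$. The full bound is tight up to an absolute constant, including its dependence on $L$.
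\end{abstract}

\section{INTRODUCTION}

Kolmogorov Arnold Networks \citep{liu} put a learnable univariate function on each edge and add the results at each node. \citet{schoots} showed that a KAN with piecewise linear edge functions is a ReLU network, and gave two measures of the efficiency of their conversion. A KAN with $L$ layers becomes a network with $L$ hidden layers (their Theorem~3), and the number of non-zero parameters stays the same (their Proposition~3).

These statements describe different networks. The parameter count keeps two sparse matrices between consecutive ReLU layers. The depth count multiplies them, and the product is dense. We ask how well any conversion can do on both measures at once.

The answer is a staircase. For KANs with $P$ parameters, the worst-case number of non-zero weights is $P^2$, up to logarithms, at \emph{every} depth from $L$ to $\lfloor 3L/2\rfloor-1$. At depth $\lfloor 3L/2\rfloor$ it falls to $P^{3/2}$. For KANs of width $n$ with $k$ breakpoints per node, we find the whole trade-off: the cost falls to order $n^2k^{1+1/m}$ at depth $\lfloor(2-1/m)L\rfloor$, and it first becomes linear in $k$ at depth $2L-1$.

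We give the conversions in Section~\ref{sec:upper}. In Section~\ref{sec:lower} we construct a single KAN, on a uniform grid, that is hard at all the intermediate depths. Its lower bound allows arbitrary real weights and skip connections, and it applies to networks that only reproduce the sign of the KAN. Section~\ref{sec:tight} matches the two sides. It also shows that when each edge has its own breakpoints, the cost at depth $L$ is of order $n^3k^2$. So, for fixed $L$, the merged network of Schoots et al.\ is optimal at its depth, although it is much larger than the KAN.

\section{RELATED WORKS}

Conversions from spline KANs to networks with powers of ReLU were given by \citet{wang} and \citet{qiu}. Wang et al.\ observe that their width is sharp if each KAN layer is converted separately into one hidden layer, and they leave the deep case open.

The closest bound that we know of follows from \citet{su}. With input dimension $d$ and $\Lambda$ parameters, they show that $L$-layer KANs have up to $\Theta(\Lambda^{dL})$ linear regions, while ReLU networks with $D$ hidden layers have up to $\Theta(\Lambda^{d\lceil D/2\rceil})$. Here zero entries count as parameters. Hence a conversion needs $\Omega(k^{L/\lceil D/2\rceil})$ matrix entries. We count only non-zero entries, and we obtain the optimal exponent, which is often larger (Table~\ref{tab}).

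\begin{table}[h]
\centering
\begin{tabular}{lcccccccc}
\toprule
Hidden layers $D$ & 10 & 11--12 & 13--14 & 15 & 16 & 17 & 18 & 19\\
\midrule
Lower bound from region counts & 2 & 5/3 & 10/7 & 5/4 & 5/4 & 10/9 & 10/9 & 1\\
Optimal exponent (Corollary~\ref{cor:stairs}) & 2 & 2 & 2 & 3/2 & 4/3 & 5/4 & 10/9 & 1\\
\bottomrule
\end{tabular}
\caption{Exponent of $k$ in the cost of converting a KAN with $L=10$ layers.}
\label{tab}
\end{table}

Our proofs build on two earlier ideas. The first is that two hidden layers of width $O(\sqrt k)$ can create $k$ prescribed breakpoints \citep{daubechies}. Lemma~\ref{lem:activation} is an unbalanced version of that construction.

The second comes from the exponential depth hierarchy of \citet{safran}. He recursively places small copies of a function in general position, so that a layer of the competing network is affine on some copy and can be removed. We use this recursion, and Theorem~\ref{thm:lower}(a) is a version of his separation for KANs. Removing one layer per level gives no bound when $D\ge L$, which is our subject. The new ingredient is to track how many neurons of the next layer remain nonlinear, and to show that \emph{two} layers can be removed unless the network has spent many weights on them. Sorting gates by fan-in before restricting the input is familiar from wire lower bounds for threshold circuits \citep{ips}.

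\section{BACKGROUND}

All piecewise linear functions below are continuous and have finitely many segments.

\begin{definition}
A \textbf{KAN layer} is a map $\Phi(x)=\big(\sum_p\phi_p^q(x_p)\big)_q$ with piecewise linear activation functions $\phi_p^q\colon\R\to\R$. For $k\ge1$, the class $\KAN(L,n,k)$ consists of the compositions of $L$ layers in which all dimensions, including input and output, are at most $n$, and each activation function has at most $k$ breakpoints. In the subclass $\KAN_\sh(L,n,k)$ the breakpoints are \textbf{shared}: the functions leaving any one node have their breakpoints in a common set of $k$ points.
\end{definition}

Every KAN on a fixed grid has shared breakpoints. Both classes have $\Theta(Ln^2k)$ parameters.

A \textbf{ReLU network} $g$ of depth $D$ has hidden layers $1,\dots,D$. Its outputs form layer $D+1$, where no ReLU is applied. We write $\#(g)$ for the number of non-zero weights. Hidden neurons without incoming weights can be absorbed into biases, after which there are at most $\#(g)$ hidden neurons. So counting biases would not change the order of our bounds. The upper bounds connect only consecutive layers. In the lower bounds a neuron may read the inputs and any earlier layer.

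\begin{definition}
Fix $L,n,k$. For $D\ge L$, the \textbf{conversion cost} $S(D)$ is the least $E$ such that every $f\in\KAN(L,n,k)$ equals, on all inputs, a ReLU network $g$ of depth at most $D$ with $\#(g)\le E$. The cost $S_\sh(D)$ is defined in the same way for $\KAN_\sh(L,n,k)$.
\end{definition}

We call $s=\max\{0,\,2L-1-D\}$ the number of \textbf{saved layers}. For $0\le s\le L-1$ and $x\ge1$, put
\[
T_s(x)=\min\Big\{\sum_{i=1}^s \ell_i\,x^{1/\ell_i}\ :\ \ell_i\text{ positive integers},\ \ell_1+\dots+\ell_s\le L-1\Big\},
\]
so that $T_0=0$. For $1\le C\le x$ we have $T_s(x/C)\ge T_s(x)/C$. If $s\ge1$ and $m=\lfloor(L-1)/s\rfloor$, then
\begin{equation}\label{eq:T}
x^{1/m}\le T_s(x)\le Lx^{1/m},
\end{equation}
because some $\ell_i$ must be at most $m$, and all may be taken equal to $m$.

We also use the standard bound for \textbf{hyperplane arrangements} \citep{zaslavsky}. The number of open cells cut out by $h$ hyperplanes in $\R^n$ is at most
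\begin{equation}\label{eq:cells}
\sum_{i=0}^n\binom hi\le\big(e\max\{1,h/n\}\big)^n .
\end{equation}

\section{CONVERTING KANS AT EVERY DEPTH}\label{sec:upper}

If the slope of $\phi$ jumps by $\delta_j$ at $b_j$, then for suitable $a$ and $a'$,
\begin{equation}\label{eq:flat}
\phi(x)=a'+a\relu(x)-a\relu(-x)+\sum_{j=1}^k\delta_j\relu(x-b_j).
\end{equation}
As an example, consider a composition of three such functions. Applying \eqref{eq:flat} three times gives hidden widths of about $k,k,k$, and about $k^2$ weights. Passing each intermediate value $y$ through the pair $\relu(\pm y)$ gives widths $k,2,k,2,k$ and $O(k)$ weights. Spreading the middle function over two layers gives widths of order $k,\sqrt k,\sqrt k,k$ and $O(k^{3/2})$ weights. We develop these options for one activation function, then for one layer, and then for a whole KAN.

\subsection{Three Ways to Convert a Layer}

\begin{lemma}\label{lem:activation}
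Let $B\subset\R$ have $k$ points and let $1\le\lambda\le k$. Every piecewise linear $\phi$ with breakpoints in $B$ is computed by a ReLU network with two hidden layers, of widths at most $7\lambda$ and $6k/\lambda$. The first hidden layer depends only on $B$ and $\lambda$.
\end{lemma}

\begin{proof}
Split $B$ into $c\le\lceil\lambda\rceil$ groups of at most $r=\lceil k/\lambda\rceil$ consecutive points. Choose disjoint compact intervals $J_1,\dots,J_c$ with group $i$ in the interior of $J_i$. Let $\Gamma$ consist of their endpoints and the midpoints of the gaps between them. The first layer computes $\relu(\pm x)$ and $\relu(x-\tau)$ for $\tau\in\Gamma$. It has $3c+1\le7\lambda$ neurons. By \eqref{eq:flat}, every piecewise linear function with breakpoints in $\Gamma$ is available as a pre-activation in the second layer.

Let $b_{ij}$ be the $j$-th point of group $i$, and $\delta_{ij}$ the slope jump of $\phi$ there. For $1\le j\le r$ and $\sigma=\pm1$, define $h_{j,\sigma}$ as follows. On $J_i$ it equals $|\delta_{ij}|(x-b_{ij})$ if $b_{ij}$ exists and $\delta_{ij}$ has sign $\sigma$, and it equals $0$ otherwise. It vanishes at the midpoint of each gap, is affine on both halves of each gap, and is constant on the two unbounded rays.

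The breakpoints of $h_{j,\sigma}$ lie in $\Gamma$, and it does not change sign within a half-gap or a ray. So outside $\Gamma$, the function $\relu(h_{j,\sigma})$ bends only at the selected points $b_{ij}$, with slope jump $|\delta_{ij}|$. Hence
\[
h_0=\phi-\sum_{j,\sigma}\sigma\relu(h_{j,\sigma})
\]
has all its breakpoints in $\Gamma$. The second layer computes the functions $\relu(h_{j,\sigma})$ and $\relu(\pm h_0)$, and has $2r+2\le6k/\lambda$ neurons.
\end{proof}

Say that a ReLU network computing one KAN layer has \emph{profile} $(\alpha,\beta)$ if each neuron of its first hidden layer reads one input, each input is read by at most $\alpha$ neurons, and each output reads at most $n\beta$ neurons. Suppose it is followed by a network of profile $(\alpha',\beta')$, and we merge the two affine maps at the junction. The merged matrix has at most
\begin{equation}\label{eq:junction}
n\alpha'\cdot n\beta
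\end{equation}
non-zero entries. Put $\gamma=1$ for shared breakpoints and $\gamma=n$ otherwise.

\begin{lemma}\label{lem:layer}
Each layer of a KAN in $\KAN(L,n,k)$ has the following ReLU forms.
\begin{enumerate}
\item \emph{Flat:} one hidden layer and profile $(3\gamma k,\,3k)$.
\item \emph{$\lambda$-split}, for $1\le\lambda\le k$: two hidden layers with at most $42n^2k$ weights between them, and profile $(7\gamma\lambda,\,6k/\lambda)$.
\item \emph{Buffered:} two hidden layers with at most $6n^2k$ weights between them, and profile $(2,\,3k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first two forms, apply \eqref{eq:flat} or Lemma~\ref{lem:activation} to every edge. With shared breakpoints, the edges leaving a node use the same first hidden layer. For the third form, compute $\relu(\pm x_p)$ for each input, and feed the differences to the flat form.
\end{proof}

\subsection{Saving Layers}

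Each flat layer saves one level of depth, but it is wide at both ends. Between two flat layers, we move the width gradually from the second half of a split layer to the first half.

\begin{theorem}\label{thm:upper}
For all $L,n,k\ge1$ and $D\ge L$,
\[
S_\sh(D)\le42\,n^2k\,\big(L+T_s(k)\big),\qquad S(D)\le42\,n^2k\,\big(L+nT_s(k)\big).
\]
\end{theorem}

\begin{proof}
Let $\ell_1,\dots,\ell_s$ attain $T_s(k)$. Make the KAN layers numbered $1,\ 1+\ell_1,\ \dots,\ 1+\ell_1+\dots+\ell_s$ flat. Between two successive flat layers at distance $\ell$, make the $j$-th layer $k^{j/\ell}$-split, for $1\le j<\ell$. Make all layers after the last flat one buffered. The depth is $2L-(s+1)\le D$.

Two successive flat layers at distance $\ell$ are separated by $\ell$ junctions, numbered $j=0,\dots,\ell-1$. By \eqref{eq:junction}, junction $j$ costs at most
\[
n^2\cdot7\gamma k^{(j+1)/\ell}\cdot6k^{1-j/\ell}=42\gamma n^2k^{1+1/\ell}.
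\]
These costs sum to at most $42\gamma n^2k\,T_s(k)$. A split layer adds at most $42n^2k$ weights, and a buffered layer with the junction before it adds at most $12n^2k$. There are at most $L-1$ such layers. The input and output matrices add at most $3n^2k$ each.
\end{proof}

\subsection{KANs of Arbitrary Shape}

The first two steps of the staircase can be reached whatever the widths, and however the breakpoints are distributed over the edges.

\begin{theorem}\label{thm:shape}
Consider an $L$-layer KAN whose non-zero activation functions have $P$ segments in total. It equals a ReLU network with $O(P^2)$ non-zero weights at depth $L$, one with $O(P^{3/2})$ at depth $\lfloor3L/2\rfloor$, and one with $O(P)$ at depth $2L-1$. The constants are absolute.
\end{theorem}

\begin{proof}
Discard the zero edges. An edge $(p,q)$ with $P_{pq}$ segments needs at most $2P_{pq}$ neurons in \eqref{eq:flat}. Making every layer flat gives the first bound. Buffering every layer but the first gives the third.

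For the second, make the odd-numbered layers flat and give two hidden layers to each even-numbered one. Let $(p,q)$ be an edge of an even-numbered layer. Let $\In_p$ be the number of flat neurons summed at node $p$, and $\Out_q$ the number of flat neurons that read node $q$. Replace either number by $1$ if it is $0$. Over the nodes that occur, $\sum_p\In_p\le3P$ and $\sum_q\Out_q\le3P$. Put
\[
\lambda=\sqrt{P_{pq}\,\Out_q/\In_p},\qquad G_{pq}=\sqrt{P_{pq}\,\In_p\,\Out_q}.
\]
\begin{itemize}
\item If $1\le\lambda\le P_{pq}$, use Lemma~\ref{lem:activation} with $k=P_{pq}$. This costs at most $7\lambda\,\In_p+42P_{pq}+6P_{pq}\Out_q/\lambda=13G_{pq}+42P_{pq}$.
\item If $\lambda<1$, put the neurons of \eqref{eq:flat} in the second hidden layer. They read node $p$ through a pair $\relu(\pm\,\cdot)$ in the first. This costs at most $2P_{pq}\Out_q+4P_{pq}\le2G_{pq}+4P_{pq}$.
\item If $\lambda>P_{pq}$, put them in the first hidden layer. Their contribution reaches node $q$ through a pair $\relu(\pm\,\cdot)$ in the second. This costs at most $2P_{pq}\In_p+4P_{pq}\le2G_{pq}+4P_{pq}$.
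\end{itemize}
One pair per node serves all its edges, so the remaining weights number $O(P)$. Finally, Cauchy--Schwarz gives
\[
\sum_{(p,q)}G_{pq}\le\Big(P\sum_p\In_p\sum_q\Out_q\Big)^{1/2}\le3P^{3/2}.\qedhere
\]
\end{proof}

\section{POLYHEDRAL DECOMPOSITIONS AND A HARD KAN}\label{sec:lower}

We now build a KAN layer that expands many small cubes onto the cube $Q=[-1,1]^n$. Iterating it produces a tree of nested cubes. Given a ReLU network, we descend this tree while avoiding the region boundaries of as many of its layers as possible.

\subsection{The Hard KAN}

Cut $[-1,1]$ into $k+1$ equal closed intervals. Let $I_1,\dots,I_K$ be the first, third, fifth and so on, so that $K=\lfloor k/2\rfloor+1>k/2$. An \emph{address} $a\in\{1,\dots,K\}^n$ names the box $I_{a_1}\times\dots\times I_{a_n}$. Given $M>0$ and a family $V=(v_{p,j})_{p\le n,\,j\le K}$ of vectors in $\R^n$, put
\[
z_a=\sum_{p=1}^n v_{p,a_p},\qquad Q_a=z_a+M^{-1}Q .
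\]
Define a KAN layer $\Phi_V\colon\R^n\to\R^n$ by
\[
\big(\phi_p^q(x)\big)_{q\le n}=M(x\,\mathbf e_p-v_{p,j})\qquad\text{for }x\in I_j,
\]
where $\mathbf e_p$ is the $p$-th unit vector. Interpolate linearly on the gaps, and continue the first and last pieces to infinity. All breakpoints lie among the $k$ grid points. On the box with address $a$ we have $\Phi_V(x)=M(x-z_a)$.

\begin{lemma}\label{lem:cubes}
There are $M>0$ and a non-empty open set of families $V$ for which each $Q_a$ lies in the interior of its box, and no hyperplane meets more than $2^{n-1}$ of the cubes $Q_a$.
\end{lemma}

\begin{proof}
Let $\chi_a\in\{0,1\}^{n\times K}$ have its ones at the positions $(p,a_p)$. Viewing $V$ as a linear map, $z_a=V\chi_a$. Call addresses $a^0,\dots,a^n$ \emph{independent} if their vectors $\chi$ are affinely independent. For such a tuple, $\det(z_{a^1}-z_{a^0},\dots,z_{a^n}-z_{a^0})$ is a non-zero polynomial in $V$, since some linear map sends the $n$ differences $\chi_{a^i}-\chi_{a^0}$ to a basis.

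If $v_{p,j}$ is $\mathbf e_p$ times the midpoint of $I_j$, then each $z_a$ is the centre of its box. Perturb this family slightly so that none of the finitely many determinants vanishes. Then for some $\varepsilon>0$, moving the points $z_a$ arbitrarily by at most $\varepsilon$ in the maximum norm keeps them in the interiors of their boxes and keeps all these determinants non-zero. Take $M=2/\varepsilon$, and allow every $V$ that moves each $z_a$ by less than $\varepsilon/2$. No hyperplane then meets all $n+1$ cubes of an independent tuple.

An affine subspace of dimension $r$ projects injectively onto some $r$ coordinates, so it contains at most $2^r$ zero-one vectors \citep[cf.][]{odlyzko}. Thus any set of more than $2^{n-1}$ addresses contains an independent tuple.
\end{proof}

Fix such $M$ and $V$, and write $\Phi=\Phi_V$. The cube $Q$ has \emph{generation} $0$. If $C=H(Q)$ has generation $l$, where $H$ is a positive scaling followed by a translation, then its $K^n$ \emph{children} $H(Q_a)$ have generation $l+1$. By induction, the iterate $\Phi^l$ agrees with $H^{-1}$ on $C$. No hyperplane meets more than $2^{n-1}$ children of a cube.

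Our hard function $f\in\KAN_\sh(L,n,k)$ is the first coordinate of $\Phi^L$. It takes both values $\pm1$ on every cube of generation $L$.

\subsection{Descending One Generation}

Let $g$ be a ReLU network on $\R^n$ with $E=\#(g)\ge1$. Let $E_t$ be the number of non-zero weights entering layer $t$. Layers after the output layer are regarded as empty.

A neuron, hidden or output, is \emph{unstable} on a cube if its pre-activation takes both a positive and a negative value there. Otherwise it is \emph{stable}. If all layers before $t$ are stable on a cube, then their outputs and the pre-activations of layer $t$ are affine on it.

\begin{definition}
For a real $u\ge1$, a cube has \textbf{type} $(t,u)$ if all layers before $t$ are stable on it, and at most $nu$ neurons of layer $t$ are unstable on it. A number $\kappa$ is \textbf{admissible} for $g$ if $1\le\kappa\le k/(30E^{1/n})$.
\end{definition}

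\begin{lemma}\label{lem:descent}
Let $\kappa$ be admissible and put $\rho_t=\max\{1,\,E_t/(n^2\kappa)\}$. A cube $C$ of type $(t,u)$ has a child of type $(t+1,\rho_{t+1})$. If $u\le\kappa$, it has a child of type $(t+2,\,u\rho_{t+2})$.
\end{lemma}

\begin{proof}
For a neuron $\nu$ with $d_\nu$ non-zero incoming weights, define
\[
\mu(\nu)=\begin{cases}
1&\text{in layer }t,\\
\min\{u,\ \max\{1,d_\nu/n\}\}&\text{in layer }t+1,\\
u\cdot\max\{1,d_\nu/n\}&\text{in layer }t+2.
\end{cases}
\]
Say that $\nu$ \emph{spoils} a child of $C$ if $\nu$ is unstable on it while all earlier layers are stable on it. We claim that $\nu$ spoils at most $2^{n-1}(e^2\mu(\nu))^n$ children.

To see this, we cut the interior of $C$ into open convex cells on which the pre-activation of $\nu$ is affine.
\begin{itemize}
\item If $\nu$ is in layer $t$, no cut is needed.
\item If $\nu$ is in layer $t+1$, cut along the zero hyperplanes of the layer-$t$ neurons that are unstable on $C$ and are read by $\nu$. There are at most $\min\{nu,d_\nu\}$ of these.
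\item If $\nu$ is in layer $t+2$, first cut along the at most $nu$ zero hyperplanes of all layer-$t$ neurons that are unstable on $C$. On each resulting cell, the pre-activations of layer $t+1$ are affine. Cut that cell along the zero hyperplanes of those that are non-constant on it and are read by $\nu$. There are at most $d_\nu$ of these.
\end{itemize}
By \eqref{eq:cells}, there are at most $(e^2\mu(\nu))^n$ cells in each case.

A non-constant affine function that does not change sign on a cube has no zero in its interior. So no cut passes through the interior of a child spoiled by $\nu$, and that interior lies in a single cell. The pre-activation of $\nu$ is then a non-constant affine function on this cell, and its zero hyperplane meets the child. By Lemma~\ref{lem:cubes}, each cell accounts for at most $2^{n-1}$ spoiled children. This proves the claim.

A neuron with $d_\nu=0$ is always stable, so at most $E$ neurons spoil anything. Those with $\mu(\nu)\le\kappa$ therefore spoil at most
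\[
E\,2^{n-1}(e^2\kappa)^n\le\tfrac12\,(2e^2k/30)^n<(k/2)^n<K^n
\]
children. Choose a child $C'$ spoiled by none of them.

Layer $t$ is stable on $C'$, because $\kappa\ge1$. A neuron of layer $t+1$ that is unstable on $C'$ must have $\mu(\nu)>\kappa$, which forces both $d_\nu>n\kappa$ and $u>\kappa$. There are at most $E_{t+1}/(n\kappa)\le n\rho_{t+1}$ such neurons. This gives the first assertion.

If $u\le\kappa$ there are none, so layer $t+1$ is stable on $C'$ as well. An unstable neuron of layer $t+2$ then has $u\max\{1,d_\nu/n\}>\kappa\ge u$, so $d_\nu>n\kappa/u$. There are at most $uE_{t+2}/(n\kappa)\le nu\rho_{t+2}$ such neurons.
\end{proof}

\subsection{Lower Bound on the Number of Weights}

\begin{theorem}\label{thm:lower}
Let $g$ be a ReLU network of depth at most $D$ that has the same sign as $f$ at every point of $Q$ where $f=\pm1$.
\begin{enumerate}
\item[(a)] If $D<L$, then $\#(g)>(k/30)^n$.
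\item[(b)] If $L\le D\le2L-2$ and $\kappa$ is admissible for $g$, then $\#(g)\ge n^2\kappa\,T_s(\kappa)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The output neuron is unstable on every cube of generation $L$. In particular $E=\#(g)\ge1$.

Suppose $\kappa$ is admissible. The cube $Q$ has type $(1,u)$ for some $u>\kappa$. Starting there, apply Lemma~\ref{lem:descent} a total of $L$ times. If the current $u$ exceeds $\kappa$, take a \emph{short step} from $(t,u)$ to $(t+1,\rho_{t+1})$. Otherwise take a \emph{long step} to $(t+2,u\rho_{t+2})$. If $b$ of the steps are short, we end at a cube of generation $L$ with $t=1+2L-b$. The output is unstable there, so $t\le D+1$, that is,
\[
b\ge2L-D.
\]
If $D<L$, this contradicts $b\le L$. Then $\kappa=1$ cannot be admissible, which is (a).

For (b), we have $b\ge s+1$. For $i\le s$, let \emph{run} $i$ consist of the $i$-th short step and the long steps before the next short one. At the end of a run, $u$ is the product of the numbers $\rho_t$ over the layers $t$ at which its steps land. This product exceeds $\kappa$, because the next step is short.

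Let $\ell_i$ be the number of factors in run $i$ that exceed $1$. Then $\ell_i\ge1$. Also $\sum_i\ell_i\le L-1$, since short step number $s+1$ belongs to none of these runs. Each factor exceeding $1$ equals $E_t/(n^2\kappa)$. By the inequality of arithmetic and geometric means, the corresponding $E_t$ in run $i$ sum to at least $n^2\kappa\,\ell_i\kappa^{1/\ell_i}$. Different steps land at different layers, so
\[
E\ge n^2\kappa\sum_{i=1}^s\ell_i\,\kappa^{1/\ell_i}\ge n^2\kappa\,T_s(\kappa).\qedhere
\]
\end{proof}

\section{CONVERSION EFFICIENCY}\label{sec:tight}

In this section we assume
\begin{equation}\label{eq:regime}
k\ge360,\qquad n\ge\log_2(Lk).
\end{equation}
If $1\le E\le Ln^3k^2$, then $E^{1/n}\le n^{3/n}(Lk)^{2/n}\le3\cdot4$. So for every non-constant network $g$ on $\R^n$,
\begin{equation}\label{eq:dichotomy}
\#(g)>Ln^3k^2\quad\text{or}\quad\kappa=k/360\text{ is admissible for }g.
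\end{equation}

\subsection{Shared Breakpoints}

A dimension count gives the part of the cost that no amount of depth removes.

\begin{proposition}\label{prop:dim}
For every $D\ge L$ we have $S_\sh(D)\ge Ln^2k/5$.
\end{proposition}

\begin{proof}
Consider $F=\Phi_{V^L}\circ\dots\circ\Phi_{V^1}$, where each $V^l$ varies near $V$ and the vectors $v^l_{p,1}=v_{p,1}$ are held fixed. This leaves $N=Ln^2(K-1)$ free parameters. Let $x$ be the centre of a generation-$L$ cube of $\Phi$, reached through the addresses $a^1,\dots,a^L$. When the $V^l$ are close enough to $V$, the successive images of $x$ still lie in the boxes with these addresses, so
\[
F(x)=M^Lx-\sum_{l=1}^LM^{L-l+1}\sum_{p=1}^nv^l_{p,a^l_p}.
\]
Changing one entry $a_p^l$ from $1$ to $j$ and subtracting recovers $v^l_{p,j}$. So the list of values of $F$ at these finitely many centres is an injective affine function of the parameters. These lists form a set of dimension $N$.

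After constant neurons are absorbed, networks of depth at most $D$ with at most $E$ weights have finitely many possible graphs, each with at most $2E+n$ parameters. Their values at the centres are locally Lipschitz in the parameters, so they form a set of Hausdorff dimension at most $2E+n$. Hence $2S_\sh(D)+n\ge Ln^2(k-1)/2$, which gives the claim.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}, let $D\ge L$, and put $s=\max\{0,2L-1-D\}$. Then
\[
\frac{1}{130000}\,n^2k\,\big(L+T_s(k)\big)\ \le\ S_\sh(D)\ \le\ 42\,n^2k\,\big(L+T_s(k)\big).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, suppose $s\ge1$ and let $g$ compute $f$ at depth at most $D$. In the first case of \eqref{eq:dichotomy}, inequality \eqref{eq:T} gives $\#(g)\ge n^2k\,T_s(k)$. In the second, Theorem~\ref{thm:lower}(b) gives $\#(g)\ge n^2k\,T_s(k)/360^2$. So $360^2S_\sh(D)\ge n^2k\,T_s(k)$, which also holds for $s=0$. Now add the inequality $5S_\sh(D)\ge Ln^2k$ of Proposition~\ref{prop:dim}.
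\end{proof}

\begin{corollary}\label{cor:stairs}
Fix $L$, assume \eqref{eq:regime}, and let $L\le D\le2L-2$. Then $S_\sh(D)=\Theta(n^2k^{1+1/m})$, where $m=\lfloor(L-1)/s\rfloor$ is the positive integer with
\[
\Big\lfloor\Big(2-\frac1m\Big)L\Big\rfloor\le D<\Big\lfloor\Big(2-\frac1{m+1}\Big)L\Big\rfloor .
\]
For $D\ge2L-1$, both $S_\sh(D)$ and $S(D)$ are $\Theta(n^2k)$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:main} with \eqref{eq:T}. For a positive integer $j$, the condition $m\ge j$ is equivalent to $s\le\lceil L/j\rceil-1$, and hence to $D\ge2L-\lceil L/j\rceil$.
\end{proof}

\subsection{Independent Breakpoints}

When each edge chooses its own breakpoints, the bounds above determine $S(D)$ up to a factor $O(n)$. At depth $L$ the extra factor is needed.

\begin{theorem}\label{thm:free}
Assume \eqref{eq:regime} and $L\ge2$. Then $n^3k^2/360\le S(L)\le9Ln^3k^2$.
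\end{theorem}

\begin{proof}
Making every layer flat is the conversion of \citet{schoots}, with a pair of neurons for each linear term. By \eqref{eq:junction}, it costs at most $9(L-1)n^3k^2+6n^2k$.

For the lower bound, choose $nk$ distinct numbers $b_{q,j}\in(-1,1)$ and define the KAN layer
\[
\Psi(x)_q=\sum_{p=1}^n\sum_{j=1}^k\relu(x_p-b_{q,j}),\qquad 1\le q\le n.
\]
Let $g$ compute $\Psi\circ\Phi^{L-1}$ at depth at most $L$. By \eqref{eq:dichotomy} we may assume that $\kappa=k/360$ is admissible. Using the first assertion of Lemma~\ref{lem:descent} a total of $L-1$ times, we reach a cube $C$ of generation $L-1$ and type $(L,\rho_L)$. In the interior of $C$, the network $g$ is differentiable outside a union of at most $n\rho_L$ hyperplanes.

The map $\Phi^{L-1}$ is an affine bijection from $C$ to $Q$. So $\Psi\circ\Phi^{L-1}$ fails to be differentiable along $n^2k$ distinct hyperplanes through the interior of $C$. Hence $\rho_L\ge nk>1$, and $E_L=n^2\kappa\rho_L\ge n^3k^2/360$.
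\end{proof}

\subsection{Cost in Terms of the Parameter Count}

\begin{corollary}\label{cor:P}
Fix $L$. Among all $L$-layer KANs with at most $P$ segments, the worst-case number of non-zero weights at depth $D$ is
\[
\begin{array}{ll}
\text{between }\Omega(P^2/\log^2P)\text{ and }O(P^2)&\text{if }L\le D<\lfloor3L/2\rfloor,\\[2pt]
\text{between }\Omega(P^{3/2}/\log P)\text{ and }O(P^{3/2})&\text{if }\lfloor3L/2\rfloor\le D<\lfloor5L/3\rfloor.
\end{array}
\]
For $D\ge L$, it is $O(P)$ if and only if $D\ge2L-1$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:shape}. For the lower bounds, take $n=\lceil\log_2P\rceil$ and $k=\lfloor P/(Ln^2)\rfloor-1$. For large $P$ these satisfy \eqref{eq:regime}. Corollary~\ref{cor:stairs} then gives $\Omega(P^{1+1/m}/\log^{2/m}P)$ whenever $L\le D\le2L-2$.
\end{proof}

\section{CONCLUSION}

A KAN node forms a sum once and passes it to many nonlinear units. A ReLU network must either spend a layer on that sum or repeat it in each unit that needs it. Our results put a price on this difference. With shared breakpoints, saving one layer over a stretch of $\ell$ KAN layers costs about $\ell k^{1/\ell}$ times the size of one KAN layer. In the worst case, no reorganisation of the network improves on the best choice of stretches by more than a constant factor. In particular, no conversion keeps both the depth and the order of the parameter count.

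\subsection{Limitations and Future Work}

The matching lower bound needs logarithmic width. For fixed $L$ and fixed $n\ge3$, either $\#(g)>k^2$ or $\kappa=k^{1-2/n}/30$ is admissible for large $k$. Theorem~\ref{thm:lower} then gives the exponent $(1-2/n)(1+1/m)$, and we have not determined the exact exponent at constant width.

For independent breakpoints and $L<D<2L-1$, a factor of $n$ separates our bounds. For arbitrary shapes and $\lfloor5L/3\rfloor\le D\le2L-2$, we only place the exponent of $P$ between $1+1/m$ and $3/2$.

Finally, the hard KAN has very steep activation functions, so its structure lies on very small cubes. Our proof gives no lower bound for approximating KANs with moderate Lipschitz constants to constant accuracy.

\begin{thebibliography}{99}

\bibitem[Daubechies et~al.(2022)]{daubechies}
I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin and G.~Petrova.
Nonlinear approximation and (deep) ReLU networks.
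\emph{Constructive Approximation}, 55:127--172, 2022.

\bibitem[Impagliazzo et~al.(1997)]{ips}
R.~Impagliazzo, R.~Paturi and M.~Saks.
Size--depth tradeoffs for threshold circuits.
\emph{SIAM Journal on Computing}, 26:693--707, 1997.

\bibitem[Liu et~al.(2024)]{liu}
Z.~Liu, Y.~Wang, S.~Vaidya, F.~Ruehle, J.~Halverson, M.~Solja\v{c}i\'c, T.~Y.~Hou and M.~Tegmark.
KAN: Kolmogorov--Arnold networks.
arXiv:2404.19756, 2024.

\bibitem[Odlyzko(1988)]{odlyzko}
A.~M.~Odlyzko.
On subspaces spanned by random selections of $\pm1$ vectors.
\emph{Journal of Combinatorial Theory, Series A}, 47:124--133, 1988.

\bibitem[Qiu et~al.(2024)]{qiu}
R.~Qiu, Y.~Miao, S.~Wang, L.~Yu, Y.~Zhu and X.-S.~Gao.
PowerMLP: An efficient version of KAN.
arXiv:2412.13571, 2024.

\bibitem[Safran(2026)]{safran}
I.~Safran.
Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks.
arXiv:2608.23877, 2026.

\bibitem[Schoots et~al.(2025)]{schoots}
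N.~Schoots, M.~J.~Villani and N.~uit de Bos.
Relating piecewise linear Kolmogorov Arnold networks to ReLU networks.
\emph{AISTATS}, 2025. arXiv:2503.01702.

\bibitem[Su and Liu(2026)]{su}
Y.~Su and Y.~Liu.
Tight asymptotic bounds on the maximum number of linear regions of piecewise-linear Kolmogorov--Arnold networks.
arXiv:2611.07973, 2026.

\bibitem[Wang et~al.(2025)]{wang}
Y.~Wang, J.~W.~Siegel, Z.~Liu and T.~Y.~Hou.
On the expressiveness and spectral bias of KANs.
\emph{ICLR}, 2025. arXiv:2410.01803.

\bibitem[Zaslavsky(1975)]{zaslavsky}
T.~Zaslavsky.
Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes.
\emph{Memoirs of the American Mathematical Society}, no.~154, 1975.

\end{thebibliography}

\end{document}
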